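\documentclass[aps,prx,nofootinbib,onecolumn,a4paper]{revtex4-2}

\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Property}{Property}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{Sharp pattern thresholds for universal Boltzmann machines with Regularised Axons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weights of a Boltzmann machine with Regularised Axons are Hebbian sums of $K$ binary patterns.
Such machines are known to approximate every distribution of $V$ visible neurons when each configuration has its own pattern, that is, with $K=2^V$.
Here we determine how many patterns are needed when hidden neurons are unlimited.
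For every $V\geq3$ the least number is exactly $V$, and two hidden layers attain it.
With fewer patterns, the worst-case total variation error of deep machines is $\Pr[\mathrm{Bin}(V,\frac12)>K]+O(V^{-1/4})$, so it falls from one to zero in a Gaussian window around $K=V/2$.
The same law holds for unregularised machines whose visible couplings have rank $K$.
Regularised machines with one hidden layer need twice as many patterns to make the error small.
Their error still tends to one with $V-5\log_2V$ patterns.
Yet, for large $V$, they represent every positive distribution exactly, at any temperature, with $V$ patterns if $V$ is odd and $V+1$ if it is even.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The expressive power of a Boltzmann machine (BM) is usually measured against its number of hidden neurons.
Given enough of them, even a restricted BM (RBM), which has a single hidden layer, approximates any distribution of its $V$ visible neurons~\cite{younes,leroux}.

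Machines with Regularised Axons (RA), introduced by Pozas-Kerstjens \textit{et al.}~\cite{rapid}, have a second size parameter.
Their weights are Hebbian sums of $K$ trainable binary patterns.
The recommended procedure is to choose $K$ large enough for the data, and then to add hidden neurons until $K$ is small compared with the size of the network.
Patterns are thus the scarce resource, while hidden neurons are plentiful.
Grzybowski \textit{et al.}~\cite{source} proved that RA machines are universal approximators.
They use one pattern for each represented configuration, so $K=2^V$ in the worst case.
This raises a question about the first step of the procedure: how many patterns are enough for every data distribution, and what is lost with fewer?

In this work we answer this question with three theorems.
First, the least number of patterns that gives a universal approximator is exactly $V$, for every $V\geq3$.
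Two hidden layers suffice, and no depth compensates for one missing pattern (Theorem~\ref{thm:exact}).
Second, for machines with two or more hidden layers we find the worst-case total variation error for every $K$.
It equals
\begin{equation}
    2^{-V}\sum_{i>K}\binom{V}{i}+O(V^{-1/4}),
\end{equation}
so it is close to zero as soon as $K$ exceeds $V/2$ by a large multiple of $\sqrt V$.
The same formula gives the error of ordinary BMs with visible couplings of rank $K$ (Theorem~\ref{thm:profile}).
Third, restricted RA machines do not follow this law.
Their error tends to one even for $K=V-5\log_2V$, and for large $V$ it is exactly zero by $K=V+1$ (Theorem~\ref{thm:restricted}).

Section~\ref{sec:prevwork} reviews earlier results, and Section~\ref{sec:prelim} fixes the model and states the facts that we import.
The theorems are proved in Section~\ref{sec:proofs} and interpreted in Section~\ref{sec:discussion}.
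Section~\ref{sec:summary} collects the conclusions and the questions left open.

\section{Related work}\label{sec:prevwork}
The closest result is that of Ref.~\cite{source}.
For a set $\Omega=-\Omega$ of visible configurations, it gives an RA-RBM with $|\Omega|$ patterns and $|\Omega|$ hidden neurons that approximates any distribution on $\Omega$ at low temperature.
The patterns are also the only local minima of the energy.
We treat the patterns only as parameters, and do not require them to be minima.
In that setting a simple refactorisation of the weights of Ref.~\cite{source} already gives $K=2V$ (see Section~\ref{sec:prelim}).
Our contribution is to locate the thresholds.

Bounds on the number of hidden neurons of a universal RBM were given in Refs.~\cite{younes,leroux,montufaray,montufarrauh}, and efficient representation by deep BMs is studied in Ref.~\cite{reinhart}.
Mont\'ufar~\cite{narrow} proved that deep BMs with layers of width $V$ are universal, and that the first hidden layer needs at least $V-1$ neurons.
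That lower bound builds on the link between modes and hyperplane arrangements found by Mont\'ufar and Morton~\cite{morton}, which is also the geometry behind our results.
These works allow real weights.
With $K$ binary patterns, a hidden neuron can choose among only $2^K$ vectors of visible couplings.

Low-rank RBMs are used as tractable models and for pretraining~\cite{decelle,bereux}.
We know of no earlier determination of their worst-case error.
The value $V/2$ comes from Cover's count of linearly separable dichotomies~\cite{cover}, which F\"uredi~\cite{furedi} adapted to random sign vectors.
It also appears in the sign-rank bounds of Alon, Frankl and R\"odl~\cite{afr}, from whom we take the idea of counting sign patterns of polynomials.
The inability of a low-rank layer to produce all sign vectors is known as the sigmoid bottleneck~\cite{grivas}.

Counting sign vectors does not by itself settle our question, because at positive temperature a machine also gives weight to configurations that are not signs of its fields.
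A quantity that controls such weight is the Shtarkov sum of logistic regression.
Chardon, Pathak and Zhivotovskiy~\cite{chardon} show that its logarithm has worst-case order $K\log(eV/K)$.
We use the classical latent-threshold form of the logistic law to compare this sum with a number of regions, and we do not claim that comparison as new.
The additional step needed for the Gaussian window is to show that non-separable configurations contribute very little to the sum.

\section{Preliminaries and notation}\label{sec:prelim}
Let $\X=\{-1,1\}^V$.
We consider layered BMs, made of a visible layer followed by hidden layers of $\pm1$ neurons.
Consecutive layers are completely connected, there are no other connections, and the biases are arbitrary real numbers.
The machine is \emph{regularised}, with patterns $\bm\xi^1,\dots,\bm\xi^K$ and amplitude $A>0$, if every connected pair of neurons $i,k$ has weight
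\begin{equation}\label{eq:ra}
    W_{i,k}=A\sum_{\eta=1}^K\xi^\eta_i\xi^\eta_k,\qquad \xi_i^\eta\in\{-1,1\}.
\end{equation}
The amplitude plays the role of an inverse temperature.
We write $\Xi$ for the $V\times K$ sign matrix whose columns are the visible parts of the patterns.
The \emph{type} of a hidden neuron $\alpha$ is $\bm z_\alpha=(\xi^1_\alpha,\dots,\xi^K_\alpha)$.
With two hidden layers $\bm h$ and $\bm g$, of types $\bm z_\alpha$ and $\bm z'_\beta$, the energy is
\begin{equation}\label{eq:energy}
    E(\bm v,\bm h,\bm g)=-A\sum_\alpha(\bm v\cdot\Xi\bm z_\alpha)h_\alpha
    -A\sum_{\alpha,\beta}(\bm z_\alpha\cdot\bm z'_\beta)h_\alpha g_\beta
    -\bm b\cdot\bm v-\bm c\cdot\bm h-\bm c'\cdot\bm g .
\end{equation}
A machine represents the visible marginal $q$ of the distribution proportional to $e^{-E}$.

We use the total variation distance $d(p,q)=1-\sum_{\bm x}\min\{p(\bm x),q(\bm x)\}$, and define
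\begin{equation}
    \Err_D(V,K)=\sup_p\,\inf_q\,d(p,q).
\end{equation}
Here $p$ ranges over all distributions on $\X$, and $q$ over regularised machines with at most $K$ patterns and at most $D$ hidden layers.
The patterns, amplitude, biases and layer sizes may all depend on $p$, and $D=\infty$ allows any finite depth.
Universal approximation means $\Err_D(V,K)=0$.
We define $\Err_D^{\rm rk}(V,K)$ in the same way for machines with arbitrary real weights whose visible--hidden weight matrix has rank at most $K$.

As an example, the RBM of Ref.~\cite{source} has weights $W_{j,\alpha}=2Av^\alpha_j$, where the $\bm v^\alpha$ are the represented configurations.
Let $\bm 1$ be the all-ones vector and $\bm e_k$ the coordinate vectors.
For each $k\leq V$ take two patterns, with visible parts $\bm1$ and $2\bm e_k-\bm1$ and common hidden part $(v^\alpha_k)_\alpha$.
These produce the same weights, so $\Err_1(V,2V)=0$.

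For $\bm\theta\in\R^V$ let $\pi_{\bm\theta}(\bm v)=e^{\bm\theta\cdot\bm v}/Z(\bm\theta)$, with $Z(\bm\theta)=\prod_j2\cosh\theta_j$.
Our lower bounds for deep machines use only the following observation.
\begin{lemma}\label{lem:mixture}
The distribution represented by a layered BM is a finite mixture of distributions $\pi_{\bm\theta}$ with $\bm\theta\in\bm b+\im W$, where $W$ is the visible--hidden weight matrix.
For a regularised machine, $\im W\subseteq\im\Xi$.
\end{lemma}
\begin{proof}
Given all the hidden neurons, the visible layer has law $\pi_{\bm b+W\bm h}$.
In a regularised machine the columns of $W$ are the vectors $A\Xi\bm z_\alpha$.
\end{proof}

Put $B(V,K)=2^{-V}\sum_{i\leq K}\binom Vi$.
Changing either argument by a bounded amount changes $B$ by $O(V^{-1/2})$.
For a real $V\times r$ matrix $M$ and $\bm b\in\R^V$ let
\begin{equation}
    \Sg(M,\bm b)=\{\bm x\in\X:\ \text{some $\bm y\in\R^r$ has } x_j(\bm b+M\bm y)_j>0\text{ for all }j\},
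    \qquad \Sg(M)=\Sg(M,\bm0).
\end{equation}
For $1\leq r\leq V$ we call $M$ \emph{generic} if none of its $r\times r$ minors vanishes.
We use five classical results.
\begin{enumerate}
\item[(F1)] If $M$ is generic, then $|\Sg(M)|=2^VB(V-1,r-1)$~\cite{cover}.
\item[(F2)] A finite family of affine hyperplanes cuts $\R^k$ into $\sum_J(-1)^{|J|-\mathrm{rk}J}$ regions.
The sum is over the subfamilies $J$ with a common point, including the empty one, and $\mathrm{rk}J$ is the rank of their normals~\cite{zaslavsky}.
\item[(F3)] If $m\geq n$, then $m$ real polynomials of degree at most $\ell$ in $n$ variables take at most $(4e\ell m/n)^n$ sign patterns in $\{-1,1\}^m$~\cite{warren}.
\item[(F4)] The probability $\sigma_k$ that a uniformly random $k\times k$ sign matrix is singular decays exponentially in $k$~\cite{kks}.
\item[(F5)] As $f$ ranges over an $n$-dimensional space of real functions on $\X$, there are at most $(2^V+1)^n$ different sets $\{f>0\}$.
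This is Sauer's lemma~\cite{sauer} for a family of VC dimension at most $n$.
\end{enumerate}

\section{Construction and proofs}\label{sec:proofs}
The argument has three parts.
Properties~\ref{p:walk} and~\ref{p:cone} describe a machine with two hidden layers, and lead to Theorem~\ref{thm:exact}.
Properties~\ref{p:data} and~\ref{p:overlap} give a data set that is hard for all low-rank machines, and lead to Theorem~\ref{thm:profile}.
Properties~\ref{p:tomography} and~\ref{p:balance} concern an explicit pattern matrix for restricted machines, and lead to Theorem~\ref{thm:restricted}.

We begin with the deep construction.
Let $K\geq3$, and let $\rho\in\{1,2\}$ have the parity of $K$.
Let $\mathcal Z$ be the set of $\bm z\in\{-1,1\}^K$ with $\bm1\cdot\bm z=\rho$, and let $\mathcal C$ be the convex cone that it generates.
The second hidden layer will force the neurons of the first to switch on in a fixed order.
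The field on the visible layer then follows a path that we can choose.

\begin{Property}\label{p:walk}
Let $\bm\theta^1,\dots,\bm\theta^n\in\R^V$ have no zero entries and satisfy $\bm\theta^{i+1}-\bm\theta^i\in\Xi\,\mathcal C$ for $i<n$.
Fix any $A>0$.
Every distribution supported on the configurations $\sgn\bm\theta^i$ is a limit of distributions represented by regularised machines with two hidden layers, visible patterns $\Xi$ and amplitude $A$.
\end{Property}
\begin{proof}
Take any $\bm z_1,\dots,\bm z_L\in\mathcal Z$ and $\bm\phi_0\in\R^V$, and put $\bm\phi_t=\bm\phi_0+2A\Xi(\bm z_1+\dots+\bm z_t)$.
We first approximate an arbitrary mixture $\sum_{t=0}^L\mu_t\pi_{\bm\phi_t}$.
By continuity we may assume that all $\mu_t>0$.

Give the first hidden layer $L$ neurons, of types $\bm z_1,\dots,\bm z_L$, and set $\bm b=\bm\phi_0+A\Xi\sum_\alpha\bm z_\alpha$.
If $S=\{\alpha:h_\alpha=1\}$, the field on the visible layer is $\bm\phi_S=\bm\phi_0+2A\Xi\sum_{\alpha\in S}\bm z_\alpha$.
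Give the second hidden layer $R$ unbiased neurons of type $\bm1$.
All weights between the two hidden layers are then $A\rho$.
Summing over $\bm v$ and $\bm g$ gives
\begin{equation}\label{eq:hiddenlaw}
    P(S)\propto Z(\bm\phi_S)\exp\Bigl(Rf(|S|)+2\sum_{\alpha\in S}c_\alpha\Bigr),
    \qquad f(t)=\ln\cosh\bigl(A\rho(2t-L)\bigr).
\end{equation}
Choose
\begin{equation}
    2c_\alpha=-R\bigl[f(\alpha)-f(\alpha-1)\bigr]
    +\ln\frac{\mu_\alpha Z(\bm\phi_{\alpha-1})}{\mu_{\alpha-1}Z(\bm\phi_\alpha)} .
\end{equation}
The coefficient of $R$ in the exponent of Eq.~\eqref{eq:hiddenlaw} becomes $f(|S|)-\sum_{\alpha\in S}[f(\alpha)-f(\alpha-1)]$.
The increments of $f$ are strictly increasing.
Hence this coefficient is at most $f(0)$, with equality exactly when $S=\{1,\dots,t\}$ for some $0\leq t\leq L$.
For that set the remaining factor telescopes to $\mu_tZ(\bm\phi_0)/\mu_0$.
As $R\to\infty$, the visible marginal therefore tends to $\sum_t\mu_t\pi_{\bm\phi_t}$.

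Now write $\bm\theta^{i+1}-\bm\theta^i=\Xi\sum_{\bm z\in\mathcal Z}\gamma_{i,\bm z}\bm z$ with $\gamma_{i,\bm z}\geq0$.
For $\lambda>0$ take $\bm\phi_0=\lambda\bm\theta^1$.
For $i=1,\dots,n-1$ in turn, append to the list of types $\lfloor\lambda\gamma_{i,\bm z}/(2A)\rfloor$ copies of each $\bm z$.
The path then passes through points $\lambda\bm\theta^i+O(1)$, with an error bounded independently of $\lambda$.
As $\lambda\to\infty$, the product distribution at the $i$-th of these points tends to the point mass at $\sgn\bm\theta^i$.
It remains to put the desired weights $\mu_t$ on these points.
\end{proof}

\begin{Property}\label{p:cone}
The vector $\bm u=\bm e_1+\dots+\bm e_{2\rho}\in\R^K$ lies in the interior of $\mathcal C$.
The sign vectors orthogonal to $\bm u$ span $\bm u^\perp$.
\end{Property}
\begin{proof}
Note that $2\rho\leq K$.
A vertex of the polytope $\{\bm y\in[-1,1]^K:\bm1\cdot\bm y=\rho\}$ has at least $K-1$ coordinates equal to $\pm1$.
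By parity the last coordinate is an odd integer, so it is $\pm1$ too.
The polytope is thus the convex hull of $\mathcal Z$.
The point $\bm u/2$ lies in the hyperplane $\bm1\cdot\bm y=\rho$ and in the open cube.
This hyperplane misses the origin, so $\bm u$ is interior to $\mathcal C$.

Differences of sign vectors orthogonal to $\bm u$ include $2(\bm e_i-\bm e_k)$ for $i,k\leq2\rho$, and $2\bm e_k$ for $k>2\rho$.
These span $\bm u^\perp$.
\end{proof}

We can now determine the exact threshold.

\begin{theorem}\label{thm:exact}
For every $V\geq3$, the least number of patterns with which regularised layered BMs are universal approximators is $V$.
More precisely, $\Err_2(V,V)=0$ and $\Err_\infty(V,V-1)>0$.
\end{theorem}
\begin{proof}
Let $K=V$.
Take $\bm1$ as the first row of $\Xi$, and take as the other rows a basis of $\bm u^\perp$ made of sign vectors.
Then $\Xi$ is invertible and $\Xi\bm u=2\rho\,\bm e_1$.
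By Property~\ref{p:cone}, $\bm e_1$ is interior to $\Xi\,\mathcal C$.
List $\X$ as $\bm x^1,\dots,\bm x^{2^V}$, starting with the configurations whose first coordinate is $-1$.
Let $\bm\theta^i$ be $\bm x^i$ with its first coordinate replaced by $T(i-2^{V-1}-\frac12)$, where $T>0$.
Then $\sgn\bm\theta^i=\bm x^i$.
Moreover $\bm\theta^{i+1}-\bm\theta^i=T\bm e_1+O(1)$ lies in $\Xi\,\mathcal C$ for large $T$.
Property~\ref{p:walk} gives $\Err_2(V,V)=0$.

For the converse, let $p\propto e^F$ with $F(\bm v)=\bigl(\sum_j2^jv_j\bigr)^3$.
Suppose that $p$ is a limit of distributions $q$ represented with at most $V-1$ patterns.
There are finitely many matrices $\Xi$, so we may assume that all these machines share one.
Choose $\bm a$ with $\bm a^T\Xi=0$ and $\sum_j|a_j|=1$, and choose $\bm v\in\X$ with $v_ja_j\geq0$ for all $j$.

By Lemma~\ref{lem:mixture}, each $\ln q$ is the restriction to $\X$ of a convex function
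\begin{equation}
    G(\bm y)=\ln\sum_i\mu_i\frac{e^{\bm\theta^i\cdot\bm y}}{Z(\bm\theta^i)},
    \qquad\text{which satisfies}\qquad
    G(\bm y+t\bm a)=G(\bm y)+t\,\bm a\cdot\bm b .
\end{equation}
Let $\lambda$ and $\lambda'$ be two distributions on $\X$, both with mean $\bm v-2\bm a$.
Jensen's inequality gives
\begin{equation}
    G(\bm v)+G(-\bm v)=G(\bm v-2\bm a)+G(-\bm v+2\bm a)
    \leq\sum_{\bm x}\lambda(\bm x)G(\bm x)+\sum_{\bm x}\lambda'(\bm x)G(-\bm x).
\end{equation}
The outer expressions involve only values on $\X$, and $p$ is positive.
The inequality therefore passes to $\ln p$, and hence to $F$.
Since $F$ is odd, it says that $\sum\lambda F\geq\sum\lambda'F$.
Exchanging $\lambda$ and $\lambda'$ shows that these two sums are equal.

Let $\bm v^{(j)}$ and $\bm v^{(jk)}$ denote $\bm v$ with the indicated spins flipped.
We claim that for some $j\neq k$,
\begin{equation}\label{eq:second}
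    F(\bm v)+F(\bm v^{(jk)})-F(\bm v^{(j)})-F(\bm v^{(k)})=0 .
\end{equation}
The distribution $\lambda$ that gives mass $|a_l|$ to each $\bm v^{(l)}$ has mean $\bm v-2\bm a$.
If two entries $a_j,a_k$ are nonzero, move a small equal mass from $\bm v^{(j)}$ and $\bm v^{(k)}$ to $\bm v$ and $\bm v^{(jk)}$.
This gives a distribution $\lambda'$ with the same mean, and Eq.~\eqref{eq:second} follows.
Otherwise $\bm a=\pm\bm e_j$.
Then each $G$ has constant slope in direction $j$, and Eq.~\eqref{eq:second} holds for every $k\neq j$.

However, the left side of Eq.~\eqref{eq:second} equals $24\cdot2^{j+k}v_jv_k\sum_{l\neq j,k}2^lv_l$.
For $V\geq3$ the last factor is a nonempty signed sum of distinct powers of two, so it is nonzero.
This contradiction shows that $p$ is at positive distance from the represented distributions.
\end{proof}

Next we quantify the error for $K<V$.
The hard instance is a random data set of polynomial size.

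\begin{Property}\label{p:data}
Let $\Omega$ consist of $V^5$ independent uniform points of $\X$, and let $p$ be their empirical distribution.
With probability tending to one as $V\to\infty$, the points are at pairwise Hamming distance at least $V/3$, and
\begin{equation}\label{eq:uniform}
    \bigl|p(\Sg(M))-B(V-1,r-1)\bigr|\leq V^{-1/2}
\end{equation}
for every $1\leq r\leq V$ and every generic $V\times r$ matrix $M$.
\end{Property}
\begin{proof}
By Hoeffding's inequality, the distance condition fails with probability at most $V^{10}e^{-V/18}$.

Let $M$ be generic, with rows $M_j$.
We have $\bm x\notin\Sg(M)$ exactly when the origin is a convex combination of the vectors $x_jM_j$.
By Carath\'eodory's theorem and genericity, such a combination can be taken on exactly $r+1$ rows.
By Cramer's rule, the unique linear relation among these rows has maximal minors of $M$ as its coefficients, up to alternating signs.
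Hence $\Sg(M)$ is determined by the signs of the maximal minors.

There are at most $2^V$ such minors, each of degree at most $V$ in at most $V^2$ variables.
By (F3), for large $V$ and each $r$ there are at most $(4e2^V/V)^{V^2}\leq2^{V^3}$ different sets $\Sg(M)$.
By (F1) and Hoeffding's inequality, each violates Eq.~\eqref{eq:uniform} with probability at most $2e^{-2V^4}$.
A union bound finishes the proof.
\end{proof}

\begin{Property}\label{p:overlap}
Let $p$ satisfy the conclusions of Property~\ref{p:data}, and let $M$ be a generic $V\times r$ matrix with $r<V$.
Every mixture $q$ of distributions $\pi_{\bm\theta}$ with $\bm\theta\in\im M$ satisfies
\begin{equation}
    1-d(p,q)\leq B(V-1,r-1)+O(V^{-1/4}),
\end{equation}
with an absolute implied constant.
\end{Property}
\begin{proof}
Put $s(\bm x)=\sup_{\bm\theta\in\im M}\pi_{\bm\theta}(\bm x)$.
Let $\bm\tau\in\R^V$ have independent entries with $\Pr[\tau_j<t]=e^t/(2\cosh t)$.
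Then $\sgn(\bm\theta-\bm\tau)$ has law $\pi_{\bm\theta}$.
Let $M_{\bm\tau}$ be $M$ with $\bm\tau$ appended as a column.
For $\bm\theta\in\im M$ we have $\bm\theta-\bm\tau\in\im M_{\bm\tau}$, and therefore
\begin{equation}
    s(\bm x)\leq\Pr[\bm x\in\Sg(M_{\bm\tau})].
\end{equation}
Each maximal minor of $M_{\bm\tau}$ is a nonzero linear form in $\bm\tau$, so $M_{\bm\tau}$ is almost surely generic.
Also $\Sg(M)\subseteq\Sg(M_{\bm\tau})$.
Applying Eq.~\eqref{eq:uniform} to both matrices gives
\begin{align}
    \sum_{\bm x\notin\Sg(M)}p(\bm x)s(\bm x)
    &\leq\Ex\,p(\Sg(M_{\bm\tau}))-p(\Sg(M))\nonumber\\
    &\leq B(V-1,r)-B(V-1,r-1)+2V^{-1/2}=O(V^{-1/2}).\label{eq:thermal}
\end{align}

We split $\Omega$ into three parts.
The part inside $\Sg(M)$ has $p$-mass at most $B(V-1,r-1)+V^{-1/2}$.
The part outside $\Sg(M)$ with $s(\bm x)>V^{-1/4}$ has $p$-mass $O(V^{-1/4})$, by Eq.~\eqref{eq:thermal}.

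On the remaining part $\Omega'$ we bound the $q$-mass instead.
Distinct points $\bm x,\bm x'\in\Omega$ satisfy $\pi_{\bm\theta}(\bm x)\pi_{\bm\theta}(\bm x')\leq4^{-V/3}$, because each coordinate where they differ contributes a factor of at most $1/4$.
So at most one point of $\Omega$ has $\pi_{\bm\theta}$-mass above $2^{-V/3}$.
For $\bm\theta\in\im M$ this yields $\pi_{\bm\theta}(\Omega')\leq V^{-1/4}+V^52^{-V/3}$, and the same bound holds for $q$.
The three estimates together bound $\sum_{\bm x}\min\{p(\bm x),q(\bm x)\}$.
\end{proof}

\begin{theorem}\label{thm:profile}
Uniformly in $K\geq1$ and $2\leq D\leq\infty$,
\begin{equation}\label{eq:profile}
    \Err_D(V,K)=1-B(V,K)+O(V^{-1/4}).
\end{equation}
The same formula holds for $\Err_D^{\rm rk}(V,K)$ for every $1\leq D\leq\infty$.
In particular, if $(2K-V)/\sqrt V\to t$, these errors tend to $1-\Phi(t)$, where $\Phi$ is the standard normal distribution function.
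\end{theorem}
\begin{proof}
We may assume that $V$ is large.
For the lower bounds we may also assume $K+1<V$, since otherwise $1-B(V,K)$ is exponentially small.
By Lemma~\ref{lem:mixture}, any machine under consideration represents a finite mixture $\sum_i\mu_i\pi_{M\bm y_i}$, where $M$ has $K+1$ columns and one of them is $\bm b$.
An arbitrarily small perturbation makes $M$ generic, and changes the mixture arbitrarily little.
Property~\ref{p:overlap} with $r=K+1$ then gives both lower bounds.

For the upper bounds we may assume $V/4\leq K\leq V$.
Below this range $B(V,K)$ is exponentially small, and above it we can use only $V$ patterns, or rank $V$.
Fix a target $p$.

Consider regularised machines first.
Let $k\in\{K-1,K-2\}$ be even, and let $M$ be a $V\times k$ sign matrix.
Form $\Xi$ by placing the negative of the first column of $M$ in front of $M$.
The number $k+1$ of patterns is odd, so $\bm u=\bm e_1+\bm e_2$ and $\Xi\bm u=0$.
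By Property~\ref{p:cone}, any vector enters $\mathcal C$ after adding a large multiple of $\bm u$.
Hence $\Xi\,\mathcal C=\im M$.
By Property~\ref{p:walk}, for any $\bm b$ we can approximate every distribution supported on $\Sg(M,\bm b)$.
Conditioning $p$ on this set costs $1-p(\Sg(M,\bm b))$ in total variation.

Choose $M$ uniformly at random, and independently choose $\bm b$ standard Gaussian.
The elements of $\Sg(M,\bm b)$ correspond to the regions of the hyperplanes $b_j+M_j\cdot\bm y=0$ in $\R^k$.
Almost surely, a subfamily has a common point exactly when its rows $M_j$ are linearly independent.
By (F2), $|\Sg(M,\bm b)|$ is then the number of independent sets of rows.
Any fixed set of at most $k$ rows is independent with probability at least $1-\sigma_k$, so
\begin{equation}
    \Ex\,|\Sg(M,\bm b)|\geq(1-\sigma_k)\,2^VB(V,k).
\end{equation}
The law of $(M,\bm b)$ is unchanged by negating a pair $(M_j,b_j)$.
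All configurations are therefore equally likely to belong to $\Sg(M,\bm b)$, and $\Ex\,p(\Sg(M,\bm b))\geq(1-\sigma_k)B(V,k)$.
By (F4), some choice has $p(\Sg(M,\bm b))\geq B(V,K)-O(V^{-1/2})$.
This proves Eq.~\eqref{eq:profile}.

For $\Err_1^{\rm rk}$, take a Gaussian $V\times K$ matrix $M$.
The same symmetry and (F1) give a choice with $p(\Sg(M))\geq B(V-1,K-1)$.
Following Ref.~\cite{leroux}, assign one hidden neuron to each $\bm x\in\Sg(M)$ with $p(\bm x)>0$.
Give it weights $\lambda\bm w^{\bm x}$, where $\bm w^{\bm x}\in\im M$ has sign vector $\bm x$.
Since $2\cosh t=e^{-t}(1+e^{2t})$, for any $\Lambda>0$ the biases can be chosen so that
\begin{equation}
    q(\bm v)\propto\prod_{\bm x}\Bigl(1+\Lambda\,p(\bm x)\,e^{2\lambda\bm w^{\bm x}\cdot(\bm v-\bm x)}\Bigr).
\end{equation}
Letting $\lambda\to\infty$ and then $\Lambda\to\infty$ yields $p$ conditioned on $\Sg(M)$.
\end{proof}

We turn to restricted regularised machines, for which
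\begin{equation}\label{eq:rbm}
    \ln q(\bm v)=\text{const}+\bm b\cdot\bm v+\sum_\alpha\ln\cosh\bigl(A\,\bm v\cdot\Xi\bm z_\alpha+c_\alpha\bigr).
\end{equation}
The last construction is not available here, since the vectors $\Xi\bm z$ need not realise every sign vector.
Instead, we will choose $\Xi$ so that projections along these vectors determine every function on $\X$, and so that the convexity of the terms in Eq.~\eqref{eq:rbm} is no obstruction.

Let $V=K=2m+1\geq3$, and index rows and columns by $0,\dots,2m$.
Choose signs $\epsilon_1,\dots,\epsilon_{2m}$ such that the number $n_-$ of negative ones is the even member of $\{m+1,m+2\}$.
Then $\kappa=\sum_j\epsilon_j$ is $-2$ or $-4$.
Define $\Xi$ by writing $\bm w=\Xi\bm z$ as
\begin{equation}\label{eq:matrix}
    w_0=\sigma+z_0,\qquad w_j=\sigma+\epsilon_jz_0-2z_j\quad(j\geq1),
    \qquad\text{where }\sigma=\sum_{k\geq1}z_k .
\end{equation}
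All entries of $\Xi$ are $\pm1$.
Let $\mathcal W=\{\Xi\bm z:\bm z\in\{-1,1\}^V\}$.
Since $V$ is odd, every vector in $\mathcal W$ has odd entries.

\begin{Property}\label{p:tomography}
Let $\nu:\X\to\R$.
If $\nu_{\bm w}(t):=\sum_{\bm v:\,\bm w\cdot\bm v=t}\nu(\bm v)$ vanishes for all $\bm w\in\mathcal W$ and all $t$, then $\nu=0$.
\end{Property}
\begin{proof}
Write $\bm v=2\bm x-\bm1$, and regard $\nu$ as a function of $\bm x\in\{0,1\}^V$.
The hypothesis gives $\sum_{\bm x}\nu(\bm x)\zeta^{\bm w\cdot\bm x}=0$ for every complex $\zeta\neq0$ and every $\bm w\in\mathcal W$.

Let $\bm w^*=\Xi\bm1$.
Take $\bm z=\bm1-2\bm y$, where $\bm y\in\{0,1\}^V$ has even weight $|\bm y|$.
By Eq.~\eqref{eq:matrix}, $\bm w=\bm w^*-4\bm k$ for the integer vector
\begin{equation}
    k_0=\frac{|\bm y|}2,\qquad k_j=k_0-y_j-\frac{1-\epsilon_j}2\,y_0\quad(j\geq1).
\end{equation}
The residues $d_j\equiv k_j-k_0\pmod2$ can be prescribed freely.
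Indeed, set $y_j\equiv d_j+\frac{1-\epsilon_j}2y_0$.
Since $n_-$ is even, $|\bm y|\equiv y_0+\sum_jd_j$, and one choice of $y_0$ makes this even.
Thus $\bm k$ and $\bm k+\bm1$ together run through all vectors modulo~$2$.

Put $\omega=e^{i\pi/4}$.
As the entries of $\bm w$ are odd,
\begin{equation}
    \omega^{\bm w\cdot\bm x}=\omega^{\bm w^*\cdot\bm x}(-1)^{\bm k\cdot\bm x},\qquad
    (-\omega)^{\bm w\cdot\bm x}=\omega^{\bm w^*\cdot\bm x}(-1)^{(\bm k+\bm1)\cdot\bm x}.
\end{equation}
Taking $\zeta=\pm\omega$ shows that all Walsh--Fourier coefficients of $\nu(\bm x)\omega^{\bm w^*\cdot\bm x}$ vanish.
\end{proof}

\begin{Property}\label{p:balance}
For all sufficiently large odd $V$, there is a distribution of full support on $\mathcal W$ under which $\Ex\,w_iw_j=0$ for all $i\neq j$.
\end{Property}
\begin{proof}
With sums over $j\geq1$, put $U=\sum w_j$, $Y=\sum\epsilon_jw_j$, $T=\sum w_j^2$ and $T'=\sum\epsilon_jw_j^2$.
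Define
\begin{equation}
    \bm Q(\bm w)=\Bigl(w_0U,\ \frac{U^2-T}m,\ \frac{Y^2-T}m,\ \frac{w_0Y}{\sqrt m},\ \frac{UY-T'}{\sqrt m}\Bigr)\in\R^5 .
\end{equation}
The permutations of $\{1,\dots,2m\}$ that preserve the signs $\epsilon_j$ also preserve $\mathcal W$ and $\bm Q$.
They split the pairs of distinct indices into five orbits, labelled $0+$, $0-$, $++$, $--$ and $+-$.
Let $O_{0+},\dots,O_{+-}$ be the sums of $w_iw_j$ over these orbits.
Up to positive factors, the entries of $\bm Q$ are
\[
    O_{0+}+O_{0-},\quad O_{++}+O_{--}+O_{+-},\quad O_{++}+O_{--}-O_{+-},\quad O_{0+}-O_{0-},\quad O_{++}-O_{--}.
\]
These five combinations are linearly independent.
So it suffices to find a distribution of full support with $\Ex\,\bm Q=0$, and to average it over the permutations.
Such a distribution exists if the vectors $\bm Q(\bm w)$ generate $\R^5$ as a convex cone, because then $-\sum_{\bm w}\bm Q(\bm w)$ is a nonnegative combination of them.

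Suppose that they fail to generate $\R^5$ for infinitely many $m$.
For each such $m$ there is a unit vector whose product with every $\bm Q(\bm w)$ is nonnegative.
Along a subsequence, $\kappa$ is constant and these unit vectors converge to a unit vector $\bm a$.

For $z_0=1$, Eq.~\eqref{eq:matrix} gives $w_0=\sigma+1$ and
\begin{align}
    U&=(2m-2)\sigma+\kappa, & Y&=\kappa\sigma+2m-2\sum_{j\geq1}\epsilon_jz_j,\nonumber\\
    T&=(2m-4)\sigma^2+6m+2Y, & T'&=2\sigma Y+\kappa(5-\sigma^2)-4\sigma .
\end{align}
Fix $\sigma\in\{0,2,-2\}$.
The extreme values of $Y$ are $-2m+O(1)$ and $6m+O(1)$.
Exchanging two of $z_1,\dots,z_{2m}$ changes $Y$ by at most $8$.
For any fixed real $y$ we can therefore arrange $Y=y\sqrt m+O(1)$.
As $m\to\infty$ this gives
\begin{align}
    \sigma=0:&\qquad \bm Q\to(\kappa,\,-6,\,y^2-6,\,y,\,\kappa y),\nonumber\\
    \sigma=2:&\qquad \bm Q/m\to(12,\,16,\,0,\,0,\,4y),\\
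    \sigma=-2:&\qquad \bm Q/m\to(4,\,16,\,0,\,0,\,-4y).\nonumber
\end{align}
The product of $\bm a$ with each limit is nonnegative for all $y$.
The last two lines force $a_5=0$, $12a_1+16a_2\geq0$ and $4a_1+16a_2\geq0$.
The first line gives $a_3\geq0$ as $|y|\to\infty$, and $|\kappa|a_1+6a_2+6a_3\leq0$ at $y=0$.
But
\[
    (2,6)=\tfrac1{16}(12,16)+\tfrac5{16}(4,16),\qquad (4,6)=\tfrac5{16}(12,16)+\tfrac1{16}(4,16).
\]
So $|\kappa|a_1+6a_2+6a_3$ is a strictly positive combination of the three nonnegative quantities just found, and all three must vanish.
Thus $a_1=a_2=a_3=0$, and the first line then gives $a_4=0$.
This contradicts $|\bm a|=1$.
\end{proof}

\begin{theorem}\label{thm:restricted}
For regularised machines with one hidden layer the following hold.
\begin{enumerate}
\item[(i)] Let $V$ be sufficiently large, and let $K=V$ if $V$ is odd and $K=V+1$ if $V$ is even.
There is a $V\times K$ sign matrix $\Xi$ such that, for every $A>0$, every strictly positive distribution on $\X$ is represented exactly with visible patterns $\Xi$ and amplitude $A$.
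In particular $\Err_1(V,K)=0$.
\item[(ii)] $\Err_1(V,\lfloor V-5\log_2V\rfloor)\to1$ as $V\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), first let $V$ be odd and take $\Xi$ from Eq.~\eqref{eq:matrix}.
Let $\mathcal Q$ be the space of real functions on $\X$ modulo affine functions, with any norm.
Its linear functionals are the functions $\nu$ orthogonal to all affine functions.
Put $\varphi_{\bm w,c}(\bm v)=\ln\cosh(A\bm w\cdot\bm v+c)$ for $\bm w\in\mathcal W$ and $c\in\R$.
Let $\Sigma\subseteq\mathcal Q$ be the set of finite sums of these functions, with repetitions and the empty sum allowed.
By Eq.~\eqref{eq:rbm}, we must show that $\Sigma=\mathcal Q$.

For a functional $\nu$ put $g_{\bm w}(c)=\sum_{\bm v}\nu(\bm v)\varphi_{\bm w,c}(\bm v)$.
We claim that if every $g_{\bm w}$ is constant, then $\nu=0$.
Indeed, in that case $0=g_{\bm w}''(c)=\sum_t\nu_{\bm w}(t)\cosh^{-2}(At+c)$.
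Distinct translates of $\cosh^{-2}$ are linearly independent, as the Fourier transform shows.
Hence all $\nu_{\bm w}(t)$ vanish, and Property~\ref{p:tomography} applies.

By the claim, the derivatives $\partial_c\varphi_{\bm w,c}$ span $\mathcal Q$.
Choose a basis among them, indexed by pairs $(\bm w_i,c_i)$.
The inverse function theorem, applied to the map $(c_i)_i\mapsto\sum_i\varphi_{\bm w_i,c_i}$, shows that $\Sigma$ contains a ball.
Since $\Sigma$ is closed under addition, it contains balls of arbitrarily large radius.

Next we show that the $\varphi_{\bm w,c}$ generate $\mathcal Q$ as a convex cone.
Otherwise some $\nu\neq0$ has $g_{\bm w}\geq0$ for every $\bm w$.
Taylor's formula with integral remainder, together with $\int_\R\cosh^{-2}c\,dc=2$, gives
\begin{equation}
    \int_\R\bigl[\ln\cosh(t+c)-\ln\cosh c-t\tanh c\bigr]\,dc=t^2 .
\end{equation}
Since $\nu$ annihilates affine functions,
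\begin{equation}\label{eq:quadratic}
    \int_\R g_{\bm w}(c)\,dc=A^2\sum_{\bm v}\nu(\bm v)(\bm w\cdot\bm v)^2 .
\end{equation}
Under the distribution of Property~\ref{p:balance}, $\Ex(\bm w\cdot\bm v)^2=\sum_j\Ex\,w_j^2$ does not depend on $\bm v$.
The average of Eq.~\eqref{eq:quadratic} is therefore zero.
The distribution has full support and the $g_{\bm w}$ are continuous and nonnegative, so every $g_{\bm w}$ vanishes.
The claim gives $\nu=0$, a contradiction.

It follows that finitely many of the $\varphi_{\bm w,c}$ generate $\mathcal Q$ as a cone.
Rounding their coefficients down to integers shows that every point of $\mathcal Q$ is within a fixed distance $C$ of $\Sigma$.
Take a ball in $\Sigma$ with centre $f_0$ and radius greater than $C$.
For any $f\in\mathcal Q$, choose $f_1\in\Sigma$ within distance $C$ of $f-f_0$.
Then $f-f_1$ lies in the ball, and so $f\in\Sigma$.

For even $V$, apply the odd case to the product of the target with one extra uniform spin, and condition that spin to be $+1$.
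This deletes a row of $\Xi$ and shifts the hidden biases.

For (ii), let $K=\lfloor V-5\log_2V\rfloor$, and fix a matrix $\Xi$ with at most $K$ columns.
There are at most $2^K$ types $\bm z$, and each function $\bm v\cdot\Xi\bm z$ takes at most $VK+1$ values.
By Eq.~\eqref{eq:rbm}, $\ln q$ lies in the span of the affine functions and the indicators of the level sets of these functions.
This space depends only on $\Xi$, and has dimension at most $2^K(VK+1)+V+1=O(2^V/V^3)$.
There are at most $2^{V^2}$ matrices $\Xi$.
Let $\mathcal F$ be the family of all sets $\{q>t\}$, over all $t>0$ and all restricted machines with at most $K$ patterns.
By (F5), $\log_2|\mathcal F|=O(2^V/V^2)$.

Fix $0<\delta<1$.
Let $n=\lfloor2^V/V\rfloor$, and let $\Omega$ be a uniformly random $n$-element subset of $\X$.
For a fixed set $S$ with $|S|\leq n/\delta$ and for large $V$,
\begin{equation}
    \Pr\bigl[|\Omega\cap S|\geq\delta n\bigr]\leq2^n\bigl(|S|/2^V\bigr)^{\delta n}\leq2^n(\delta V)^{-\delta n}\leq2^{-n}.
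\end{equation}
Since $|\mathcal F|=2^{o(n)}$, some $\Omega$ meets every such $S\in\mathcal F$ in fewer than $\delta n$ points.
Let $p$ be uniform on this $\Omega$.
For any of the machines, the set $S=\{q>\delta/n\}$ belongs to $\mathcal F$ and has at most $n/\delta$ elements.
Therefore $1-d(p,q)\leq p(S)+q(\Omega\setminus S)\leq2\delta$.
As $\delta$ was arbitrary, the error tends to one.
\end{proof}

\section{Discussion}\label{sec:discussion}
We now interpret the two thresholds, and spell out what they do and do not say about regularisation.

\subsection{Rank versus binary patterns}
Equation~\eqref{eq:ra} restricts the weights in two ways.
It bounds the rank of the visible couplings by $K$, and it allows only $2^K$ coupling vectors per hidden neuron.
The first restriction is responsible for the threshold at $V/2$.
It cannot be avoided by adding neurons or layers, and it already appears on a random data set of $V^5$ points.
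Thermal fluctuations barely help: by Eq.~\eqref{eq:thermal}, they are controlled by the effect of one extra dimension.

The second restriction moves the threshold of restricted machines up to $V-O(\log V)$.
A second hidden layer removes it, by making many neurons act together to produce a field that none of them can produce alone.
For instance, take $K=\lfloor3V/4\rfloor$.
The worst-case error of RA-RBMs then tends to one, however many hidden neurons they have.
It tends to zero if we allow either real-valued patterns or one more layer.
When the resource is the number of patterns, depth thus helps even in the worst case.
Further layers improve the error by at most $O(V^{-1/4})$.

The lower bounds in Theorems~\ref{thm:exact} and~\ref{thm:profile} do not depend on how the hidden neurons are coupled to each other.
They also hold for fully connected regularised machines.
Indeed, Hebbian couplings between all visible pairs contribute a factor proportional to $\exp(\frac A2|\Xi^T\bm v|^2)=\Ex\exp(\sqrt A\,\bm v\cdot\Xi\bm y)$, with $\bm y$ standard Gaussian.
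The represented distribution is then a limit of mixtures as in Lemma~\ref{lem:mixture}.
We make no claim for sparse visible connectivity, since deleting connections can raise the rank.

\subsection{Few patterns and the energy landscape}
The proof of Theorem~\ref{thm:restricted}(i) shows that $\Sigma$ is a whole vector space.
Any RA-RBM with those visible patterns can therefore be completed to any positive target by adding hidden neurons.
In particular, the ratio of patterns to neurons can be made arbitrarily small, at any amplitude, including the value $A=1/\sqrt K$ of Ref.~\cite{rapid}.
The target may have $2^{V-1}$ modes, or be a low-temperature Sherrington--Kirkpatrick measure.
A small ratio is motivated in Ref.~\cite{rapid} by the theory of random patterns without biases.
Once hidden parts and biases can be chosen freely, it does not by itself make the visible landscape simple.

For the same reason, our machines complement those of Ref.~\cite{source} and do not replace them.
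There the patterns list all the energy minima, which is what makes pattern-guided sampling possible.
We claim no such property, and we have not bounded the number of hidden neurons in our regularised constructions.

\section{Summary and outlook}\label{sec:summary}
Universal approximation by layered BMs with Regularised Axons requires exactly $V$ patterns for $V\geq3$.
With fewer patterns, the worst-case error of deep machines follows a binomial tail centred at $V/2$, as does that of BMs of bounded rank.
For restricted regularised machines the whole transition takes place between $V-5\log_2V$ and $V+1$ patterns.

Several questions remain.
For restricted machines and large even $V$, we have not decided whether the least universal number of patterns is $V$ or $V+1$.
We also do not know whether they can reach vanishing error with $V-K\to\infty$.
The hard data set in Theorem~\ref{thm:restricted}(ii) is exponentially large, and their threshold for data sets of polynomial size may be lower.
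Finally, it would be useful to know how many hidden neurons are needed as the number of patterns approaches each threshold.

\end{document}
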